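# Moments of the complexity and the rarity of rugged energy landscapes in deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss function of a network of depth $H$ is often modelled by a spherical spin glass in $\Lambda$ variables. Algebraic geometry allows about $(H-1)^\Lambda$ critical points, whereas the average landscape has about $(H-1)^{\Lambda/2}$. We bound the moments of the number of real critical points for every depth $H\ge3$, every dimension and every range of the loss. Wherever the complexity is positive, all moments of order $k=o(\Lambda)$ match the powers of the mean on the exponential scale. This was known for $k=2$. It follows that an exponential excess of critical points or of minima has probability at most $e^{-c\Lambda^2}$, where earlier results give $e^{-c\Lambda}$. For critical points below any negative level of the loss, the exponent $\Lambda^2$ is optimal.

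---

An optimiser works on one landscape, while most theory describes an average over landscapes. The difference matters when critical points are counted, because their number is exponentially large and rare samples can have far more of them than typical ones.

Spin glass models of neural networks [1] make this question precise. Becker, Zhang and Lee [2] studied the effect of the depth $H$ on a model with $\Lambda$ weights. Their main count of critical points is the Cartwright–Sturmfels number [3],
$$
\frac{(H-1)^\Lambda-1}{H-2}.\tag{1}
$$
This counts complex solutions up to scaling, so it is only an upper bound on the number of antipodal pairs of real critical points. Some landscapes attain it [4]. An improvement must therefore say how unlikely such landscapes are.

Random matrix theory gives the mean number of real critical points, which is roughly the square root of (1) [5–7]. Recent work has made such estimates non-asymptotic [8] and extended them to non-Gaussian couplings [9]. The results closest to ours concern the second moment. Subag showed that it matches the squared mean on the exponential scale, and that the ratio tends to one between the ground state and the threshold energy [10]. Subag and Zeitouni extended the latter statement to higher energies for $H\ge32$ [11]. Belius and Schmidt proved exponential matching for the extrema of mixed models with a given radial derivative [12]. Two moments, however, bound the probability of an exponential excess only by $e^{-c\Lambda}$. To our knowledge, higher moments have been evaluated in high dimension only within the non-rigorous replica approach [13].

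In this Letter, we bound the moments of all orders up to $\Lambda$ and determine the speed of the upper tail at every negative level of the loss. The main idea is to compare the $k$-point Kac–Rice integral in dimension $\Lambda$ with the same integral in dimension $2k$. In the smaller dimension an algebraic bound like (1) is cheap, and it also controls the nearly degenerate configurations of points.

We consider, on the unit sphere of $\mathbb R^\Lambda$ with $\Lambda\ge2$, the function
$$
f(\mathbf x)=\sum_{h=2}^H\gamma_h\sum_{i_1,\dots,i_h=1}^\Lambda Z_{i_1\dots i_h}x_{i_1}\cdots x_{i_h},
$$
where $H\ge3$, $\gamma_H\neq0$, and the $Z$'s are independent standard Gaussians. Its covariance is $\xi(\mathbf x\cdot\mathbf x')$ with $\xi(r)=\sum_h\gamma_h^2r^h$. We rescale so that $\xi''(1)=1$ and put $\kappa=1/\xi'(1)\in(1,H-1]$.

Write $\mu(\mathbf x)=\mathbf x\cdot\nabla f(\mathbf x)$ for the radial derivative, and $y=\mu/\sqrt\Lambda$. For a non-empty open set $B\subset\mathbb R$, let $\mathcal N(B)$ be the number of critical points on the sphere with $y\in B$, and let $\mathcal N=\mathcal N(\mathbb R)$.

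The model of [2] is the *pure* case, in which only $\gamma_H$ is non-zero. Its Hamiltonian is $\mathcal H_\Lambda(\sqrt\Lambda\,\mathbf x)=\sqrt{\Lambda H(H-1)}\,f(\mathbf x)$. Then $\kappa=H-1$ and $y=\sqrt{H/(H-1)}\,\mathcal H_\Lambda/\Lambda$, so $B$ is a range of values of the loss.

Let $W_n$ be an $n\times n$ GOE matrix with off-diagonal variance $1$, and let $\chi_j$ be the length of a standard Gaussian vector in $\mathbb R^j$. The Kac–Rice formula gives
$$
\mathbb E\,\mathcal N(B)=\frac{2\kappa^{(\Lambda-1)/2}}{\mathbb E\chi_1^{\Lambda-1}}\;\mathbb E\big[|\det(W_{\Lambda-1}-\mu)|\,1_B(\mu/\sqrt\Lambda)\big],\tag{2}
$$
where $\mu\sim N(0,1+1/\kappa)$ is independent of $W_{\Lambda-1}$. We write the growth rate of (2) in terms of
$$
\phi_y(t)=\frac{y^2t}{2(1+t)}-\frac12\log t,\qquad \Phi(y)=\min_{0<t\le1}\phi_y(t),\qquad \Theta(y)=\Phi(y)-\phi_y(\kappa).
$$
The minimiser $\theta_y$ equals $1$ for $|y|\le2$ and otherwise solves $\theta^{1/2}+\theta^{-1/2}=|y|$. Thus $\Phi-\frac12$ is the logarithmic potential of the semicircle law on $[-2,2]$, and $\Theta$ is the usual annealed complexity [6,7,12]:
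$$
\lim_{\Lambda\to\infty}\frac1\Lambda\log\mathbb E\,\mathcal N(B)=\sup_B\Theta.\tag{3}
$$
The function $\Theta$ is even, continuous and strictly decreasing in $|y|$, with $\Theta(0)=\frac12\log\kappa$. We set $\Sigma(B)=\max\{0,\sup_B\Theta\}$. For a random variable $P$ we write $\|P\|_q=(\mathbb E|P|^q)^{1/q}$ and $\|P\|_0=\exp\mathbb E\log|P|$.

*Number of critical points*: Our main result bounds the moments in every finite dimension.

**Theorem 1.** There is an absolute constant $C_0$ such that, for every model as above, every $B$ and every integer $1\le k\le\Lambda$,
$$
\|\mathcal N(B)\|_k\le\Big(\frac{H\Lambda}{k}\Big)^{C_0k}e^{\Lambda\Sigma(B)}.\tag{4}
$$

*Proof*: Throughout, $C$ is an absolute constant and $L$ is a factor of the form $(H\Lambda/k)^{Ck}$. Both may change from line to line.

(i) We first reduce to linearly independent tuples. By (2), the critical set is almost surely finite. It is defined by the equations $|\mathbf x|^2=1$ and $x_a\partial_bf=x_b\partial_af$, which have degree at most $H$. By Milnor's theorem [14], equations of degree at most $H$ in $\mathbb R^j$ define a set with at most $H(2H-1)^{j-1}$ components. Hence, almost surely,
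$$
\text{every $j$-dimensional subspace contains at most $(2H)^j$ critical points.}\tag{5}
$$
This proves (4) for $k>\Lambda/8$. Rounding $k$ up, we may now assume that $k$ is even and $\varepsilon:=k/\Lambda\le\frac14$.

Let $Y$ be the number of linearly independent ordered $k$-tuples of critical points with all $y_i\in B$. Choosing the points one at a time, (5) gives $Y\ge(\mathcal N(B)-(2H)^k)_+^k$. Let $Y'$ be the number of all linearly independent ordered $k$-tuples of critical points for the model with the same $\xi$ in dimension $2k$. By (5), $Y'\le(2H)^{2k^2}$. It therefore suffices to prove
$$
\mathbb EY\le L^ke^{k\Lambda\Sigma(B)}\,\mathbb EY'.\tag{6}
$$

(ii) We express both means as integrals over the same space. Work in dimension $k+n$ and fix linearly independent unit vectors $\mathbf x_1,\dots,\mathbf x_k$ with span $V$. Let $\alpha,\beta$ label an orthonormal basis of $V^\perp$.

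In any orthonormal basis the coefficients of distinct monomials of $f$ are independent. So $f|_V$, the fields $b_\alpha=\partial_\alpha f|_V$, and the matrix field $(\partial_\alpha\partial_\beta f|_V)$ are independent. Each $b_\alpha$ has covariance $\xi'(\mathbf v\cdot\mathbf v')$. A point $\mathbf x_i$ is critical exactly when it is critical for $f|_V$ on the sphere of $V$ and all $b_\alpha(\mathbf x_i)$ vanish. We write $\mathbb E_*$ for expectation conditional on all $k$ points being critical.

The spherical Hessian at $\mathbf x_i$ is
$$
X_i^{(n)}=\begin{pmatrix}A_i&\Gamma_i\\ \Gamma_i^T&W_{n,i}-\mu_i\end{pmatrix}.\tag{7}
$$
The $(k-1)\times(k-1)$ block $A_i$ and the number $\mu_i=y_i\sqrt\Lambda$ are determined by $f|_V$. Under $\mathbb E_*$, the $n$ columns of $\Gamma_i$ are independent $N(0,K_i)$ vectors and $W_{n,i}$ is a GOE matrix. These two blocks are independent of each other and of $f|_V$, although blocks with different $i$ are correlated. Neither $K_i$ nor the conditional law of $f|_V$ depends on $n$.

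The conditioning is non-degenerate because $H\ge3$. Indeed, take $\mathbf x_1,\dots,\mathbf x_k$ as a basis of $V$. The first derivatives of a form of degree $H$ at these points are non-zero multiples of the coefficients of the distinct monomials $v_i^{H-1}v_j$. So the $k$ spherical gradients of $f|_V$ have a joint density, whose value at zero we call $\rho$. For a form of degree $H-1$, the values at all the points and the derivatives at $\mathbf x_i$ correspond to the distinct monomials $v_j^{H-1}$ and $v_i^{H-2}v_j$ ($j\ne i$). So $K_i$ is invertible.

Let $d_i$ be the distance from $\mathbf x_i$ to the span of the earlier points. Let $\sigma_i^2>0$ be the variance of $b_1(\mathbf x_i)$ given $b_1(\mathbf x_j)$, $j<i$, and put $t_i=d_i^2/\sigma_i^2$. The joint density of the $b_\alpha(\mathbf x_i)$ at zero is $\prod_i(2\pi\sigma_i^2)^{-n/2}$.

Decompose $\mathbf x_i=\mathbf v+d_i\mathbf e_i$, with $\mathbf v$ in the span of the earlier points and $\mathbf e_i$ a unit vector orthogonal to that span. Surface measure becomes $d_i^{\,k+n-i-1}d\mathbf v\,d\mathbf e_i$. Hence a rotation invariant integral over $(S^{k+n-1})^k$ equals the integral over $(S^{k-1})^k$ with weight $\prod_id_i^{\,n}|S^{n+i-1}|/|S^{i-1}|$.

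We now apply the Kac–Rice formula for smooth non-degenerate Gaussian fields [15, Theorems 6.2 and 6.4] on the open set of independent tuples. With $n=\Lambda-k$ it gives
$$
\mathbb EY=c_n\int_{(S^{k-1})^k}\rho\;\mathbb E_*\prod_{i=1}^kt_i^{n/2}\,|\det X_i^{(n)}|\,1_B(y_i),\qquad c_n=\prod_{j=1}^k\frac1{\mathbb E\chi_j^n}.\tag{8}
$$
The same formula with $n=k$ and without the indicators gives $\mathbb EY'$. We have $\mathbb E\chi_j^k\le(2k)^{k/2}$ for $j\le k$, and $\mathbb E\chi_j^n\ge C^{-1}(n/e)^{n/2}$ by Stirling's formula. Therefore
$$
(c_{\Lambda-k}/c_k)^{1/k}\le L\,k^k(\Lambda/e)^{-\Lambda/2}.\tag{9}
$$

(iii) We next bound the geometric factors. Let $\beta_{ij}$ be the coefficients in the regression of $b_1(\mathbf x_i)$ on the earlier values, so that
$$
\sigma_i^2=\sum_{h\ge2}h\gamma_h^2\,\Big|\mathbf x_i^{\otimes(h-1)}-\sum_{j<i}\beta_{ij}\mathbf x_j^{\otimes(h-1)}\Big|^2.
$$
Pairing with the unit tensor $\mathbf e_i\otimes\mathbf x_i^{\otimes(h-2)}$ shows that each norm is at least $d_i$. Thus $t_i\le\kappa$. This is a stepwise form of Oppenheim's determinant inequality [16].

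Define
$$
\zeta_i=(\sigma_i^2+d_i^2)^{-1/2}\Big(\partial_{\mathbf e_i}f(\mathbf x_i)-\sum_{j<i}\beta_{ij}\,\partial_{\mathbf e_i}f(\mathbf x_j)\Big).
$$
The field $\partial_{\mathbf e_i}f$ has covariance $\xi'(\mathbf v\cdot\mathbf v')+\xi''(\mathbf v\cdot\mathbf v')(\mathbf v\cdot\mathbf e_i)(\mathbf v'\cdot\mathbf e_i)$, so $\zeta_i$ has variance one. In the basis $\mathbf e_1,\dots,\mathbf e_k$, it involves only those monomials of $f|_V$ whose last variable is the $i$-th. Before conditioning, the $\zeta_i$ are therefore independent. Under $\mathbb E_*$, the vector $\zeta$ is centred Gaussian with covariance at most the identity. The conditioning also imposes $\nabla f(\mathbf x_j)=\mu_j\mathbf x_j$, which gives
$$
\zeta_i^2=\Lambda y_i^2\,\frac{t_i}{1+t_i}.
$$

For $0<t\le\kappa$ we have $\Phi(y)-\phi_y(t)\le\max\{0,\Theta(y)\}$. For $t\le1$ this follows from the definition of $\Phi$. On $[1,\kappa]$ the derivative $d\phi_y/d\log t=y^2t/(2(1+t)^2)-\frac12$ is non-increasing, so $\phi_y$ is smallest at an endpoint. Consequently, when $y_i\in B$,
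$$
t_i^{1/2}e^{\Phi(y_i)}\le\exp\Big(\Sigma(B)+\frac{\zeta_i^2}{2\Lambda}\Big).\tag{10}
$$

(iv) We now change the dimension. In the Supplemental Material (SM) we prove that a matrix of the form (7), with arbitrary fixed $A$, invertible $K$ and $\mu=y\sqrt\Lambda$, satisfies
$$
\|\det X^{(\Lambda-k)}\|_k\le L\,k^{-k}(\Lambda/e)^{\Lambda/2}e^{(\Lambda-2k)\Phi(y)}\,\|\det X^{(k)}\|_0.\tag{11}
$$
Condition further on $f|_V$. Whatever the correlations between the $k$ Hessians, the inequalities of Hölder and Jensen give
$$
\mathbb E\prod_i|\det X_i^{(\Lambda-k)}|\le\prod_i\|\det X_i^{(\Lambda-k)}\|_k,\qquad \prod_i\|\det X_i^{(k)}\|_0\le\mathbb E|\Pi|,
$$
where $\Pi=\prod_i\det X_i^{(k)}$. Write $t_i^{(\Lambda-k)/2}=t_i^{k/2}t_i^{(\Lambda-2k)/2}$ and insert (9)–(11) into (8). This yields
$$
\mathbb EY\le L^ke^{k\Lambda\Sigma(B)}\,c_k\int_{(S^{k-1})^k}\rho\,\prod_it_i^{k/2}\;\mathbb E_*\big[e^{(1-2\varepsilon)|\zeta|^2/2}\,|\Pi|\big].\tag{12}
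$$

It remains to remove the exponential weight. Hypercontractivity [17, Chapter 5] states that a polynomial $P$ of degree at most $d$ in Gaussian variables satisfies $\|P\|_q\le(q-1)^{d/2}\|P\|_2$ for $q\ge2$. Together with $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$, it gives $\|P\|_q\le(9q)^{d/2}\|P\|_1$. The polynomial $\Pi$ has degree at most $2k^2$. The covariance bound on $\zeta$ gives
$$
\mathbb E_*\exp\Big(\frac{1-2\varepsilon}{2(1-\varepsilon)}|\zeta|^2\Big)\le\varepsilon^{-k/2}.
$$
By Hölder's inequality with exponents $1/(1-\varepsilon)$ and $1/\varepsilon$, the expectation in (12) is at most $\varepsilon^{-k/2}(9/\varepsilon)^{k^2}\mathbb E_*|\Pi|\le L^k\,\mathbb E_*|\Pi|$. What is left is the formula (8) for $\mathbb EY'$. This proves (6). ∎

Jensen's inequality and (3) supply the matching lower bound. For fixed $\xi$ and $B$ with $\sup_B\Theta\ge0$,
$$
\lim_{\Lambda\to\infty}\frac1{k\Lambda}\log\mathbb E\,\mathcal N(B)^k=\sup_B\Theta\qquad\text{whenever }1\le k=o(\Lambda).\tag{13}
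$$
The exponential matching in [10,12] corresponds to $k=2$. For the total count in the pure model, (4) reads $\|\mathcal N\|_k\le(H\Lambda/k)^{C_0k}(H-1)^{\Lambda/2}$. The square root of (1) thus governs all these moments.

*Rare landscapes*: We now turn the moment bounds into probabilities.

**Theorem 2.** (a) For each $\delta>0$ there are $c>0$ and $\Lambda_0$, depending only on $\delta$, such that for every model, every $B$ and all $\Lambda\ge\Lambda_0$,
$$
\mathbb P\big(\mathcal N(B)\ge H^{\delta\Lambda}e^{\Lambda\Sigma(B)}\big)\le H^{-c\Lambda^2}.\tag{14}
$$

(b) Fix a pure model, a set $B$ and a number $s$ with $\Sigma(B)<s<\frac12\log(H-1)$. There are $c',C'>0$ such that, for large $\Lambda$,
$$
e^{-C'\Lambda^2}\le\mathbb P\big(\mathcal N(B)\ge e^{s\Lambda}\big)\le e^{-c'\Lambda^2}.\tag{15}
$$

(c) For a fixed model with $\gamma_2\ne0$, (15) holds with $B=\mathbb R$ for every $s>\frac12\log\kappa$ sufficiently close to $\frac12\log\kappa$.

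*Proof*: (a) Choose $\eta\in(0,\frac12)$ with $2C_0\eta(1+\log(1/\eta))\le\delta/2$. For $\Lambda\ge1/\eta$ and $k=\lceil\eta\Lambda\rceil$, the prefactor in (4) is at most $H^{\delta\Lambda/2}$. Markov's inequality bounds the probability by $H^{-\delta\Lambda k/2}$. This also proves the upper bounds in (b) and (c).

(b) We shift the loss on a thin band that contains many critical points. Fix $y_0\in B$ and $m\in(0,1)$ such that $s':=\frac12\log[(H-1)(1-m^2)]>s$. There is a unique polynomial $\psi(r)=ar^{H-2}+br^H$ with $\psi(m)=y_0/H$ and $\psi'(m)=0$. With $x_1$ the first coordinate, put
$$
\tilde f=f+g,\qquad g(\mathbf x)=\sqrt\Lambda\,\big(ax_1^{H-2}|\mathbf x|^2+bx_1^H\big).
$$
This translates the couplings by a vector $z$ with at most $\Lambda$ non-zero entries, each of size $O(\sqrt\Lambda)$. Hence $|z|^2=O(\Lambda^2)$.

On the sphere $g=\sqrt\Lambda\,\psi(x_1)$. On the band $|x_1-m|<1/\Lambda$, its radial derivative is $Hg=\sqrt\Lambda(y_0+o(1))$ and its spherical gradient has length $O(\Lambda^{-1/2})$. Its spherical Hessian is a matrix of rank at most one plus $O(\Lambda^{-1/2})$ times the identity. For large $\Lambda$, every critical point of $\tilde f$ in the band with $|\mathbf x\cdot\nabla f|<1$ is therefore counted by $\tilde{\mathcal N}(B)$, the count for $\tilde f$.

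We compare the Kac–Rice integral for these points with (2). The band occupies a fraction $(1-m^2)^{\Lambda/2}e^{o(\Lambda)}$ of the sphere. The density of the gradient at zero changes by a factor $1+o(1)$. Take the first tangent basis vector along the rank one term. The Hessian determinant is then affine in the independent entry $W_{11}\sim N(0,2)$, with slope $\det(W_{\Lambda-2}-\nu)$ for some $|\nu|\le2$. Its mean modulus is thus at least
$$
\mathbb E|\det(W_{\Lambda-2}-\nu)|=(\Lambda/e)^{\Lambda/2}e^{o(\Lambda)},
$$
uniformly in $|\nu|\le2$ [11, Eq. (2.15)]. Altogether $\mathbb E\,\tilde{\mathcal N}(B)\ge e^{s'\Lambda-o(\Lambda)}$.

The laws of $f$ and $\tilde f$ are equivalent, so (5) gives $\tilde{\mathcal N}(B)\le(2H)^\Lambda$ almost surely. It follows that $\mathbb P(\tilde{\mathcal N}(B)\ge e^{s\Lambda})\ge(2H)^{-\Lambda}$ for large $\Lambda$. For any event $E$, the Cauchy–Schwarz inequality gives $\mathbb P(\tilde f\in E)^2\le e^{|z|^2}\mathbb P(f\in E)$. This proves the lower bound.

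(c) Halve the couplings $Z_{i_1i_2}$. The new law has density at most $2^{\Lambda^2}$ with respect to the old one. Its ratio $\tilde\kappa=\tilde\xi''(1)/\tilde\xi'(1)$ exceeds $\kappa$. For $s<\frac12\log\tilde\kappa$, (3) and (5) show as above that $\mathcal N\ge e^{s\Lambda}$ has probability at least $(2H)^{-\Lambda}$ under the new law. Under the old law it has probability at least $2^{-\Lambda^2}(2H)^{-\Lambda}$. ∎

Part (b) applies to $B=(-\infty,u)$ for every $u<0$. It also shows that (13) fails for these sets when $k/\Lambda\to\infty$, since $\|\mathcal N(B)\|_k\ge e^{s\Lambda-C'\Lambda^2/k}$. Rare landscapes therefore begin to dominate the moments at orders comparable to $\Lambda$.

The constants in (14) do not depend on the depth. The bound therefore covers the setting of [2], where the number of parameters $N_e$ is fixed and $\Lambda\approx\sqrt{N_e/(H-1)}$. Whenever $N_e/H$ is large, the number of real critical points is at most $(H-1)^{(1/2+\delta)\Lambda}$, except with probability $H^{-c_\delta N_e/H}$. In particular, for large $\Lambda$, the probability that all the solutions counted by (1) are real is at most $H^{-c\Lambda^2}$, with $c$ absolute.

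*Number of minima*: The same speed applies to the points that can trap an optimiser. Let $\mathcal M$ be the number of local minima. Its mean has growth rate [6,7]
$$
\Theta(2)=\frac12\log\kappa-\frac{\kappa-1}{\kappa+1}>0.
$$

**Theorem 3.** For fixed $\xi$ and $\delta>0$ there is $c>0$ such that, for large $\Lambda$,
$$
\mathbb P\big(\mathcal M\ge e^{\Lambda(\Theta(2)+\delta)}\big)\le e^{-c\Lambda^2}.
$$

*Proof*: Choose $\eta\in(0,1)$ with $\Theta(2-\eta)<\Theta(2)+\delta/2$, and let $B=(-\infty,-2+\eta)$. Equation (14) controls the minima with $y\in B$. At any other minimum the Hessian $W_{\Lambda-1}-\mu$ is positive semidefinite, so $W_{\Lambda-1}$ has no eigenvalue below $(-2+\eta)\sqrt\Lambda$. This event has probability at most $e^{-c\Lambda^2}$, because the spectral measure obeys a large deviation principle at speed $\Lambda^2$ whose good rate function vanishes only at the semicircle law [18].

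Insert the indicator of this event in (2), and use the Cauchy–Schwarz inequality with $\mathbb E\det(W_{\Lambda-1}-\mu)^2\le(C\Lambda)^\Lambda$. The mean number of minima with $y\notin B$ is then at most $e^{O(\Lambda)-c\Lambda^2/2}$. ∎

In summary, we have replaced the algebraic count (1) by a bound on the real critical points that is resolved in the loss and is exponentially sharp, wherever the complexity is positive, for all moments of order $o(\Lambda)$. An exponential excess below a negative level of the loss has probability $\exp(-\Lambda^2)$, up to constants in the exponent. We have not treated the lower tail. Nor do we claim that the speed $\Lambda^2$ is optimal for the minima, or for the total count in the pure model. The theorems concern the spin glass, and their bearing on trained networks rests on the modelling assumptions of [1].

## Supplemental Material

We prove (11). Recall that $k$ is even and $\varepsilon=k/\Lambda\le\frac14$. Multiplying the first $k-1$ rows and columns by $K^{-1/2}$ changes both determinants by the same factor. After a further rotation, we may assume that $\Gamma$ has independent standard Gaussian entries and that $A=\operatorname{diag}(a_1,\dots,a_{k-1})$. Put
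$$
\tau=\sqrt k+|\mu|,\qquad a_{J^c}=\prod_{r\notin J}a_r,\qquad D=\sum_{J\subset\{1,\dots,k-1\}}|a_{J^c}|\,k^{|J|}\tau^{k-|J|}.
$$
We show that
$$
\|\det X^{(\Lambda-k)}\|_k\le L\,(\Lambda/e)^{\Lambda/2}e^{\Lambda\Phi(y)}\tau^{-2k}D,\tag{16}
$$
$$
D\le C^k\|\det X^{(k)}\|_2,\tag{17}
$$
$$
\|\det X^{(k)}\|_2\le C^k\|\det X^{(k)}\|_0.\tag{18}
$$
Taking $t=1/(1+y^2)$ in the definition of $\Phi$ gives $e^{2\Phi(y)}\le e(1+y^2)\le e\tau^2/k$. Hence $\tau^{-2k}\le e^kk^{-k}e^{-2k\Phi(y)}$, and (11) follows from (16)–(18).

*Upper bound on the large determinant*: We use the GOE–GSE duality of Baker and Forrester (see [19, Proposition 3.1] with $\alpha=2$):
$$
\mathbb E\det(\mu-W_l)^k=\mathbb E\prod_{a=1}^k(\mu+\mathrm iq_a)^l,
$$
where $q\in\mathbb R^k$ has density proportional to $e^{-|q|^2/2}\prod_{a<b}(q_a-q_b)^4$. By homogeneity, $|q|^2$ is chi-square distributed with $k(2k-1)$ degrees of freedom.

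Fix $\theta\in(0,1)$ and shift every contour by $\mathrm iw$, where $w=\theta\mu/(1+\theta)$. The differences $q_a-q_b$ are unchanged, and the modulus of the Gaussian weight is multiplied by $e^{kw^2/2}$. Apply $|z|^l\le(l/e\theta)^{l/2}e^{\theta|z|^2/2}$ to $z=\mu-w+\mathrm iq_a$. Since $w^2+\theta(\mu-w)^2=\theta\mu^2/(1+\theta)$ and $k$ is even, we obtain
$$
\|\det(W_l-\mu)\|_k\le(1-\theta)^{-k}\Big(\frac l{e\theta}\Big)^{l/2}\exp\frac{\theta\mu^2}{2(1+\theta)}.
$$
Choose $\theta=(1-\varepsilon)\theta_y$ and set $R=(\Lambda/e\theta_y)^{1/2}$. Because $\theta_y^{-1/2}\ge\max\{1,|y|/2\}$, we have $R\ge\tau/5$. For $1\le l\le\Lambda-k=(1-\varepsilon)\Lambda$ it follows that
$$
\|\det(W_l-\mu)\|_k\le\varepsilon^{-k}R^{\,l-\Lambda}(\Lambda/e)^{\Lambda/2}e^{\Lambda\Phi(y)}.\tag{19}
$$

Let $n=\Lambda-k$ and let $\Gamma_J$ consist of the rows of $\Gamma$ indexed by $J$. Expand the determinant in the $a_r$, and split $\mathbb R^n$ into the row space and the kernel of $\Gamma_J$. This gives
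$$
\det X^{(n)}=\sum_J(-1)^{|J|}a_{J^c}\det(\Gamma_J\Gamma_J^T)\,\det(W^J-\mu),
$$
where $W^J$ is the compression of $W_n$ to $\ker\Gamma_J$. Given $\Gamma$, it is a GOE matrix of size $\Lambda-k-|J|$. The Gram determinant is a product of $|J|$ independent chi-square variables with at most $n$ degrees of freedom, so its $L^k$ norm is at most $(n+2k)^{|J|}\le(2\Lambda)^{|J|}$. The triangle inequality and (19) now give (16).

*Lower bound on the small determinant*: The determinant of $X^{(k)}$ is affine in each diagonal entry of $W_k$. Replacing these entries by zero is therefore a conditional expectation and does not increase the $L^2$ norm. Call the resulting matrix $X$. Its diagonal entries $\lambda_v$ are the $a_r$ on the $k-1$ *inner* indices and $-\mu$ on the $k$ *outer* indices.

Join two distinct indices by an edge unless both are inner. The edges carry independent standard Gaussian entries. For a set $T$ of indices, let $X_T$ be the principal submatrix, and define:

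- $M(T)=\mathbb E\det X_T$;
- $\operatorname{per}(T)$, the number of permutations of $T$ that send every index to a neighbour;
- $\operatorname{haf}(T)$, the number of perfect matchings of $T$.

All three equal one for $T=\emptyset$. Ordered pairs of perfect matchings correspond to permutations with only even cycles, so $\operatorname{haf}(T)^2\le\operatorname{per}(T)$, as in [20].

Take a permutation counted by $\operatorname{per}(T)$ that has $\ell$ cycles, $\ell_2$ of them transpositions. Let $\nu_e\in\{0,1,2\}$ be the number of times it uses the edge $e$. Every index of $T$ has degree two in the multigraph $\nu$, so differentiating in the edge variables gives $\partial^\nu\det X=\pm2^\ell\det X_{T^c}$. Also $\nu!=2^{\ell_2}$, and $2^{\ell-\ell_2}$ permutations give the same $\nu$. Parseval's identity for Hermite polynomials, $\mathbb EP^2=\sum_\nu(\mathbb E\,\partial^\nu P)^2/\nu!$, therefore yields
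$$
\mathbb E\det X^2\ge\sum_T\operatorname{per}(T)\,M(T^c)^2.\tag{20}
$$

Let $Z'$ be an independent copy of the off-diagonal part of $X$. The off-diagonal entries of $X+\mathrm iZ'$ have zero mean, and so do their squares. For any set $S$ of indices, averaging over $Z'$ first gives
$$
\prod_{v\in S}\lambda_v=\mathbb E\det(X+\mathrm iZ')_S=\sum_{T\subset S}\operatorname{haf}(T)\,M(S\setminus T).
$$
We have $\operatorname{haf}(T)^2\operatorname{per}(S^c)\le\operatorname{per}(T\cup S^c)$. By the Cauchy–Schwarz inequality and (20),
$$
\sqrt{\operatorname{per}(S^c)}\,\prod_{v\in S}|\lambda_v|\le2^k\|\det X\|_2.\tag{21}
$$

Fix a set $J$ of $j$ inner indices, and recall that $j!\ge k^je^{-k}$. We make two choices of $S$.

- Let $S^c$ consist of $J$ and $j$ outer indices. Then $\operatorname{per}(S^c)\ge(j!)^2$, and (21) gives $|a_{J^c}|k^j|\mu|^{k-j}\le C^k\|\det X\|_2$.
- Let $S^c$ consist of $J$ and all outer indices. Arranging the outer indices in a cycle and inserting those of $J$ into distinct gaps shows that $\operatorname{per}(S^c)\ge(k-1)!\,j!$. Then (21) gives $|a_{J^c}|k^j(\sqrt k)^{k-j}\le C^k\|\det X\|_2$.

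Since $\tau\le2\max\{|\mu|,\sqrt k\}$, summing over $J$ proves (17).

*From the mean square to the geometric mean*: The Carbery–Wright inequality [21, Theorem 8] states that a non-zero polynomial $F$ of degree at most four, in any number of Gaussian variables, satisfies $\mathbb P(|F|\le\delta\,\mathbb E|F|)\le C\delta^{1/4}$. Integrating gives $\mathbb E\log|F|\ge\log\mathbb E|F|-C$.

Divide the random entries of $X^{(k)}$ into $k$ independent groups, the $j$-th consisting of the entries of the $j$-th outer row up to and including the diagonal. The determinant has degree at most two in each group. Let $F_j$ be the conditional mean of its square given the first $j$ groups. Given the first $j-1$ groups, $F_j$ is a non-negative polynomial of degree at most four with mean $F_{j-1}$. Hence $\mathbb E\log F_j\ge\mathbb E\log F_{j-1}-C$. Here $F_0=\|\det X^{(k)}\|_2^2$ is positive by (17), and $F_k=(\det X^{(k)})^2$. Summing over $j$ proves (18), and with it (11). ∎

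## References

[1] A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous and Y. LeCun, *The loss surfaces of multilayer networks*, AISTATS (2015).

[2] S. Becker, Y. Zhang and A. A. Lee, *Geometry of energy landscapes and the optimizability of deep neural networks*, arXiv:1808.00408.

[3] D. Cartwright and B. Sturmfels, Linear Algebra Appl. **438**, 942 (2013).

[4] K. Kozhasov, *On fully real eigenconfigurations of tensors*, arXiv:1707.04005.

[5] Y. V. Fyodorov, Phys. Rev. Lett. **92**, 240601 (2004), and arXiv:1307.2379.

[6] A. Auffinger, G. Ben Arous and J. Černý, Comm. Pure Appl. Math. **66**, 165 (2013).

[7] A. Auffinger and G. Ben Arous, Ann. Probab. **41**, 4214 (2013).

[8] J.-M. Azaïs, F. Dalmao and Y. De Castro, arXiv:2606.17665.

[9] W.-K. Chen, T.-L. Lu and A. Sen, arXiv:2610.23701.

[10] E. Subag, Ann. Probab. **45**, 3385 (2017).

[11] E. Subag and O. Zeitouni, *Concentration of the complexity of spherical pure p-spin models at arbitrary energies*, arXiv:2109.03163.

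[12] D. Belius and M. A. Schmidt, *Complexity of local maxima of given radial derivative for mixed p-spin Hamiltonians*, arXiv:2207.14361.

[13] V. Ros, G. Ben Arous, G. Biroli and C. Cammarota, Phys. Rev. X **9**, 011003 (2019).

[14] J. Milnor, Proc. Amer. Math. Soc. **15**, 275 (1964).

[15] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).

[16] A. Oppenheim, J. London Math. Soc. **5**, 114 (1930).

[17] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[18] G. Ben Arous and A. Guionnet, Probab. Theory Related Fields **108**, 517 (1997).

[19] P. J. Forrester, *Dualities in random matrix theory*, arXiv:2501.07144.

[20] N. Alon and S. Friedland, Electron. J. Combin. **15**, N13 (2008).

[21] A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).
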